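\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Fam}{\mathcal{F}}

\title{Truthful and Efficient Allocations Under Additive Leveled Valuations:\\ Dictatorship Without Non-Bossiness for Quotas of Three or More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic mechanisms without payments that divide $m$ indivisible goods among $n$ agents according to fixed quotas. The dictatorship theorems of P\'apai and Hatfield for this setting assume that the mechanism is non-bossy. We remove this assumption for any number of agents, provided that every quota is at least three. Under strict additive leveled valuations, and also under strict responsive preferences, a mechanism is truthful and Pareto optimal if and only if it is a sequential dictatorship, in which the next agent to pick may depend on the reports of those who picked earlier. This also determines which of these mechanisms are EFX. We then turn to a question of Christodoulou and Christoforidis on whether dictatorships can be improved upon. For $m=kn$ with $k\ge2$, no truthful and Pareto optimal mechanism for leveled valuations has a better maximin share guarantee than serial dictatorship. Without Pareto optimality this is false: for $m=2n$ and additive leveled valuations, a truthful EFX mechanism improves the guarantee from $2/3$ to $3/4$.
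\end{abstract}

\section{Introduction}

When agents receive several goods each and money is not available, truthfulness and efficiency are widely understood to force a dictatorship. This understanding rests on theorems of \citet{Papai00,Papai01}, \citet{EK} and \citet{Hatfield}, and it is a main reason why work on course allocation settles for approximate incentives \citep{Budish}. For three or more agents, these theorems need an additional assumption. The mechanism must be \emph{non-bossy}: an agent who does not change her own bundle cannot change anybody else's.

Non-bossiness is neither an incentive nor an efficiency requirement, and \citet{Thomson} argues that its main justification is technical convenience. It also has real content. A mechanism may settle a conflict between two agents by looking at the report of a third, and in other settings this gives truthful and efficient mechanisms with no dictator \citep{SS}. The known theorems therefore leave open whether bossy mechanisms can be fairer.

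The question is particularly natural for \emph{leveled} valuations, under which larger bundles are always better. \citet{CC} show that on this domain a serial dictatorship with balanced quotas is envy-free up to any good (EFX) and approximates the maximin share (MMS). Using P\'apai's theorem, they prove that it is the only mechanism that is EFX, truthful, Pareto optimal, non-bossy and neutral. They close by asking whether mechanisms other than dictatorships achieve better guarantees.

\subsection{Our Contributions}

\paragraph{Characterization.} Our main result is Theorem~\ref{thm:main}. Suppose that all goods are allocated, that every agent has a fixed quota of at least three goods, and that preferences are strict and additive, or strict and responsive. Then the truthful and Pareto optimal mechanisms are exactly the sequential dictatorships. The number of agents is arbitrary, and we assume neither non-bossiness nor neutrality. Some bound on the quotas is necessary, since with unit quotas top trading cycles is truthful, Pareto optimal and has no dictator \citep{ShapleyScarf,Roth}. We do not obtain the characterization for quotas of two.

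\paragraph{EFX and MMS.} In Section~\ref{sec:efx} we determine which of these mechanisms are EFX under additive leveled valuations. In Section~\ref{sec:mms} we address the question of \citet{CC} for $m=kn$ and $k\ge2$. If Pareto optimality is required, serial dictatorship has the best MMS guarantee on each of the classes of leveled valuations that they consider. If it is not required, a non-dictatorial mechanism does better already for $m=2n$ and additive leveled valuations.

\paragraph{Techniques.} The usual proofs simplify the reports one agent at a time and use non-bossiness to keep the allocation fixed. We change many reports at once and take an alternating sum over the resulting cube of profiles. Truthfulness cancels the contribution of every agent who moves, on all but one direction per agent. Pareto optimality keeps the agents who do not move away from a set of goods, and we need this set to be larger than the number of moving agents. That can fail when many agents want the same few goods. We therefore prove the theorem first on a smaller domain, on which such agents have nearly the same fallback choices. We then admit the remaining reports gradually, using the theorem for $n-1$ agents to determine their bundles.

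\subsection{Related Work}

\textbf{Dictatorship theorems.} The closest result is that of \citet{Hatfield}: under responsive preferences and exact quotas, truthful, Pareto optimal and non-bossy mechanisms are sequential dictatorships. \citet{Papai00} treats leveled preferences and also assumes neutrality. Related characterizations assume non-bossiness or group strategyproofness \citep{Papai01,EK,HL,MT,RootAhn}. For two agents who share all the goods, non-bossiness holds automatically; see \citet{KM} and, without Pareto optimality, \citet{ABCM}. \citet{BM} drop Pareto optimality while keeping non-bossiness and neutrality, and name the removal of non-bossiness as a research direction. For exchange economies with divisible goods, results without non-bossiness were obtained by \citet{SW} and \citet{Momi}. Alternating sums over a cube of profiles go back to the work of \citet{Walker} on budget balance.

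\textbf{Leveled valuations.} \citet{CC} study the existence of fair allocations as well as truthful mechanisms. \citet{AKM} show that their serial dictatorship is $\frac{k}{k+1}$-MMS for additive leveled valuations, where $k=\lfloor m/n\rfloor$.

\section{Model and Preliminaries}

\textbf{Model.} There is a set $N$ of $n$ agents and a set $M=\{1,\dots,m\}$ of goods. Agent $i$ has a \emph{quota} $q_i\ge1$, and $\sum_i q_i=m$. A \emph{bundle} for $i$ is a set of $q_i$ goods, and an \emph{allocation} is a partition of $M$ into one bundle per agent. We write $X+y$ and $X-x$ for adding and removing a good, and $\one_X$ for the indicator vector of $X$. For $\lambda\in\mathbb{R}^M$ we put $\lambda(X)=\sum_{g\in X}\lambda(g)$.

\textbf{Preferences and reports.} A \emph{preference} is a strict order on the bundles of an agent. It is \emph{responsive} if there is a ranking of the goods such that replacing a good by a higher-ranked one always improves a bundle. It is \emph{additive} if it orders the bundles by $u(X)$ for some $u\in\mathbb{R}^M$.

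Every agent has a set of \emph{reports}. We assume that each report carries a responsive preference, and that each additive preference is carried by some report. Several reports may carry the same preference, and a mechanism may treat them differently. The best bundle of a report $r$ is its \emph{top} $T(r)$. Its second best bundle is obtained by replacing the good in position $q_i$ by the good in position $q_i+1$. A good is \emph{dominant} if every bundle that contains it is preferred to every bundle that does not.

\textbf{Mechanisms.} A mechanism $f$ maps profiles of reports to allocations. It is \emph{Pareto optimal} if no allocation is weakly better than $f(v)$ for all agents and strictly better for one. The \emph{menu} of agent $i$ at $v_{-i}$ is the set of bundles that she can obtain by varying her report. The mechanism is \emph{truthful} if she always receives her best bundle in the menu. A menu is \emph{full} if it contains every bundle.

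\begin{definition}[Sequential dictatorship]
In a sequential dictatorship the agents are called one at a time, and each takes her best bundle among the remaining goods. The first agent is fixed. Each later agent is determined by the identities and reports of the agents called before her.
\end{definition}

\textbf{Leveled valuations and fairness.} A valuation $v_i\colon 2^M\to\mathbb{R}_{\ge0}$ is \emph{leveled} if $|S|>|T|$ implies $v_i(S)>v_i(T)$. It is \emph{strict} if distinct sets have distinct values. Any change in the sizes of the bundles hurts some leveled agent, so Pareto optimality among all partitions of $M$ agrees with the notion above. Adding a large constant to all coordinates of $u$ gives an additive leveled valuation with the same preference over bundles. Hence the strict additive leveled valuations are a valid set of reports.

An allocation $A$ is \emph{EFX} if $v_i(A_i)\ge v_i(A_j-g)$ for all $i,j$ and $g\in A_j$. The \emph{maximin share} $\mu(v_i)$ is the maximum, over partitions of $M$ into $n$ sets, of the least value of a set. An allocation is \emph{$\alpha$-MMS} if $v_i(A_i)\ge\alpha\mu(v_i)$ for all $i$.

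\textbf{Adjacent preferences.} The additive preferences of an agent are the regions cut out of $\mathbb{R}^M$ by the hyperplanes $u(X)=u(Y)$, for distinct bundles $X,Y$. Two of them are \emph{adjacent} if the regions share a facet. If this facet lies in the hyperplane $u(X)=u(Y)$, we call $d=\one_X-\one_Y$ the \emph{direction}. We use three elementary facts.
\begin{itemize}
\item[(A1)] In a truthful mechanism, a switch between adjacent preferences changes the indicator vector of the agent's own bundle by $0$ or $\pm d$.
\item[(A2)] The additive preferences that satisfy a given list of comparisons between goods are connected under adjacency, since these comparisons define a convex set.
\item[(A3)] Two rankings that differ by interchanging consecutive goods $x,y$ belong to some pair of adjacent preferences with direction $\one_x-\one_y$.
\end{itemize}

The following lemma rests on the standard trading-cycle argument.

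\begin{lemma}\label{lem:po}
Let $A$ be a Pareto optimal allocation, and let agent $p$ rank the goods of $Z$ below all other goods. If $A_p\cap Z\ne\emptyset$, then there is a set $D\subseteq Z$ with $A_p\cap D\ne\emptyset$ such that
\begin{itemize}
\item[(i)] every agent holds only goods of $D$ and goods that she ranks above all of $D$;
\item[(ii)] some good of $D$ lies in the top of no agent other than $p$.
\end{itemize}
In particular, if every good of $Z$ lies in the top of an agent other than $p$, then $A_p\cap Z=\emptyset$.
\end{lemma}

\begin{proof}
Draw an arc from $g$ to $h$ if the holder of $h$ ranks $g$ above $h$. There is no cycle, because passing each good of a cycle to the holder of the next one would benefit everyone involved. Take $z\in A_p\cap Z$, and let $D$ consist of $z$ and the goods reachable from it. Every good outside $Z$ has an arc to $z$, so $D\subseteq Z$. No arc leaves $D$, which gives (i).

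Let $G$ be the set of agents other than $p$ whose tops meet $D$, and let $U$ be the union of their tops. If (ii) fails, then $D\subseteq U$, and by (i) the agents of $G$ hold only goods of $U$. As $|U|\le\sum_{i\in G}q_i$, they hold all of $U$. This contradicts $z\in A_p$.
\end{proof}

\section{Truthful and Pareto Optimal Mechanisms}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
Let $q_i\ge3$ for every agent $i$. Suppose that the reports carry strict responsive preferences and include all strict additive ones. Then a mechanism is truthful and Pareto optimal if and only if it is a sequential dictatorship.
\end{theorem}

One direction is easy. In a sequential dictatorship, an agent's report affects neither when she is called nor which goods remain at that time, so the mechanism is truthful. In any other allocation, the first agent called whose bundle differs is worse off, so the mechanism is Pareto optimal.

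For the converse, Section~\ref{sec:closed} states a stronger theorem that is suitable for induction. Section~\ref{sec:sep} finds the candidate dictator. Section~\ref{sec:polite} shows that her menu is full at profiles without conflict among the others, and Section~\ref{sec:all} extends this to all profiles.

\subsection{Closed Domains}\label{sec:closed}

For every agent and every additive preference, fix one report that carries it. We call these reports \emph{plain} and identify them with their preferences.

The \emph{reference ranking} is $1\succ2\succ\dots\succ m$. A plain report of agent $i$ is \emph{tame} if its ranking arises from the reference ranking as follows. First move $q_i$ goods to the front, in any order. Then move at most one other good upward, keeping it below these $q_i$ goods. We call the moved goods \emph{promoted}. If a tame report ranks $h$ above $g$, then $h$ is promoted or $h<g$. Every bundle is the top of a tame report. By (A2) and (A3), the tame reports with a given top are connected under adjacency. We call an agent tame if her report is tame.

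\begin{definition}[Closed set]
A nonempty set $V$ of profiles is \emph{closed} if a profile stays in $V$ whenever one agent switches to a plain report $r$ such that
\begin{itemize}
\item $r$ is tame, or
\item $T(r)$ shares at most one good with the union of the tops of the other non-tame agents.
\end{itemize}
\end{definition}

For a mechanism defined on $V$, menus and truthfulness refer to deviations within $V$. The set of all profiles is closed, so Theorem~\ref{thm:main} follows from the next statement.

\begin{theorem}\label{thm:closed}
Let $q_i\ge3$ for every agent $i$. A truthful and Pareto optimal mechanism on a closed set $V$ agrees on $V$ with a sequential dictatorship.
\end{theorem}

A \emph{root} of a profile is a set $E$ of non-tame agents with two properties. Every agent outside $E$ has a plain report. The non-tame agents outside $E$ can be listed so that the top of each shares at most one good with the union of the tops of $E$ and of the agents listed before her. The set of all non-tame agents is always a root.

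\begin{lemma}\label{lem:closed}
Let $V$ be closed.
\begin{itemize}
\item[(i)] If $v\in V$, and $v'$ has a root on which it agrees with $v$, then $v'\in V$. In particular, $V$ contains every profile with an empty root.
\item[(ii)] For $\omega\ge1$, the profiles of $V$ that have a root of size less than $\omega$ form a closed set.
\item[(iii)] Let $f$ be truthful and Pareto optimal on $V$. Let $t$ be a report of agent $1$ that occurs in $V$ and always gives her $S=T(t)$. Then $\{v_{-1}:(t,v_{-1})\in V\}$ is closed for the problem of dividing $M\setminus S$ among the other agents, under a suitable choice of plain reports. On this set $f$ induces a truthful and Pareto optimal mechanism.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Starting from $v$, switch every agent $j$ outside the root to a tame report, using $v'_j$ if it is tame. Then switch the listed agents to their reports in $v'$, in the order of the list.

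(ii) The set contains the profiles in which all agents are tame. When an agent switches, remove her from the root or the list, and append her to the list if her new report is not tame.

(iii) Each report now carries the restriction of its preference to the bundles inside $M\setminus S$, and these goods keep their reference order. Given an additive preference on $M\setminus S$, extend it to an additive preference on $M$ with the same top, and declare the old plain report of the extension to be plain. If the given preference is tame, we choose a tame extension, by inserting the goods of $S$ at their reference positions and as low as possible.

An agent who is tame in the new problem is then tame in the old one. The old top of any report is contained in the union of $S$ and its new top. Hence every switch allowed in the new problem is allowed in the old one. Truthfulness and Pareto optimality are inherited.
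\end{proof}

Consider an agent with quota $q$. A set $B$ of $q-1$ goods is \emph{open} in her menu if the menu contains $B+y$ for every $y\notin B$. The next lemma shows that one linear measurement of her bundle can certify this.

\begin{lemma}\label{lem:test}
Let $|B|=q-1$, and let $\lambda\in\mathbb{R}^M$ be non-constant on $M\setminus B$. Suppose that for every tame report $t$ with $B\subseteq T(t)$, the best bundle $X$ in the menu satisfies $\lambda(X)=\lambda(T(t))$. Then $B$ is open.
\end{lemma}

\begin{proof}
Given $y\notin B$, choose $z\notin B$ with $\lambda(z)\ne\lambda(y)$. Take adjacent tame reports that rank $B$ first and then $y,z$ in the two possible orders. Let $X$ and $X'$ be the bundles chosen when $y$ and when $z$ is higher, respectively. They have different $\lambda$-values, so $y\in X$, $z\notin X$ and $X'=X-y+z$.

Suppose that $X\ne B+y$. Then both $X$ and $X'$ contain a good $w\notin B+y+z$. The value $\lambda(w)$ differs from $\lambda(y)$ or from $\lambda(z)$, and by symmetry we may assume the former. Start from a generic value vector for the report that chooses $X$. Lower $z$ to its reference position, and raise $w$ to just below $y$. The report is tame, and $X$ is still chosen because $z\notin X$ and $w\in X$. Now let $w$ pass $y$. The $\lambda$-value of the chosen bundle must change, so $y$ is exchanged for $w$. This is impossible, since $w$ was already in $X$.
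\end{proof}

\subsection{Agents with Disjoint Tops}\label{sec:sep}

In this subsection and the next, $f$ is truthful and Pareto optimal on a closed set $V$, and $n\ge2$. We only need $q_i\ge2$ for all $i$. All reports are plain, and every profile that we use has an empty root, so it lies in $V$.

A profile is \emph{separated} if the tops $P_1,\dots,P_n$ partition $M$. By Pareto optimality every agent then receives her top.

\begin{lemma}\label{lem:pair}
Fix reports with pairwise disjoint tops for all agents other than $i$ and $j$. One of these two agents, say $i$, has the following property at every separated profile that extends these reports. For all $x\in P_i$ and $y\in P_j$, the bundle $P_i-x+y$ is in the menu of $i$, and $P_j-y+x$ is not in the menu of $j$.
\end{lemma}

\begin{proof}
Let $R=P_i\cup P_j$, which is determined by the fixed reports. Let $i$ report $P_i-x+y$ as her best bundle and $P_i$ as her second best, and let $j$ have top $P_j$. Agent $i$ receives one of these two bundles, because $P_i$ is in her menu. If she receives $P_i$, then $j$ receives $P_j$ by Pareto optimality. Hence
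\begin{equation}\label{eq:contest}
P_i-x+y\text{ is in the menu of }i\iff P_j\text{ is not in the menu of }j.
\end{equation}
The right side does not depend on the report of $j$. So the left side is the same for all reports of $j$ with top $P_j$. Denote its truth value by $a_i(P_i,x,y)\in\{0,1\}$, and define $a_j$ symmetrically.

We show that this value depends on neither $y$ nor $x$. Let $j$ rank $R$ above all other goods, so that she holds only goods of $R$ by Lemma~\ref{lem:po}.
\begin{itemize}
\item Suppose that $a_i(P_i,x,y)=0$ and $a_i(P_i,x,y')=1$. Let the two best bundles of $i$ be $P_i-x+y$ and $P_i-x+y'$, in this order, and let $j$ rank $y'$ above $y$. Then $i$ holds $y'$ and $j$ holds $y$, and both gain by exchanging them.
\item Suppose that $a_i(P_i,x,y)=0$ and $a_i(P_i,x',y)=1$. Let the two best bundles of $i$ be $P_i-x+y$ and $P_i-x'+y$, in this order, and let $j$ rank $x$ above $x'$. Then $i$ holds $x$ and $j$ holds $x'$, and again both gain by exchanging them.
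\end{itemize}
We may therefore write $a_i(P_i)$. Call two $q_i$-subsets of $R$ neighbors if they differ by one exchange. By \eqref{eq:contest}, neighbors $S,S'$ satisfy $a_i(S)+a_j(R\setminus S')=1$. Any two neighbors have a common neighbor, since $q_j\ge2$. Hence $a_i$ is constant, and $a_j=1-a_i$.
\end{proof}

We write $i\to j$ for the relation in Lemma~\ref{lem:pair}. It defines a tournament at every separated profile, and the arc between two agents depends only on the reports of the others.

Let $P=(P_1,\dots,P_n)$ be an allocation. The reports of the agents other than $1$ form a \emph{$P$-polite} profile if every $j\ne1$ ranks the goods of $P_j$ first, then those of $P_1$, and then the rest.

\begin{lemma}\label{lem:order}
There is a separated profile at which the tournament is transitive. Moreover, after renaming the agents, there is a separated profile with tops $P$ at which the agents other than $1$ are $P$-polite and $1\to j$ for all $j\ne1$.
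\end{lemma}

\begin{proof}
Fix an allocation $P$ and a good $z_a\in P_a$ for every agent $a$, her \emph{anchor}. A report of $a$ is \emph{anchored} if $z_a$ is dominant and the anchors of the other agents are her worst goods. It is \emph{$i$-anchored} if it is anchored, or if the same condition holds with $z_i$ left out of the worst goods.

\begin{claim}\label{cl:anchor}
Let $v,v'$ be separated profiles that differ only in the reports of $i$ and $e$. Suppose that the two tops of $i$ contain $z_i$ and differ by at most one exchange, and that all agents other than $i$ are $i$-anchored in both profiles. If $i\to e$ and $i\to j$ at $v$, for a third agent $j$, then the same holds at $v'$.
\end{claim}

\begin{proof}
The arc $i\to e$ depends only on the unchanged reports. Let $B$ be a set of $q_i-1$ goods that contains $z_i$ and lies in both tops of $i$. Take $y$ in the top of $j$, and let $t$ have best bundle $B+y$ and second best bundle $B+z_e$. At $(t,v_{-i})$ agent $i$ receives $B+y$. Every anchor lies in the top of its owner, so Lemma~\ref{lem:po} shows that $z_e$ goes to $e$. Since $z_e$ is dominant for $v'_e$, agent $e$ also holds it at $(t,v'_{-i})$. There $B+z_e$ is in the menu of $i$, but she does not receive it. So she receives $B+y$, and $i\to j$ at $v'$.
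\end{proof}

Let $v$ be an anchored profile with tops $P$, and consider three agents $i,j,e$. Remove one good other than the anchor from each of their tops. Let $H=\{x,y,z\}$ be the removed goods, and let $C_a=P_a\setminus H$. For each of the three agents $a$ and each order of $H$, fix an anchored report that ranks $C_a$ first and then $H$ in this order. All other agents keep their reports in $v$. At every profile of these reports, Lemma~\ref{lem:po} shows that each of the three agents $a$ holds only goods of $C_a\cup H$. Hence she receives $C_a$ and one good of $H$. We speak of an \emph{$H$-profile} if the three first choices in $H$ are distinct. Such a profile is separated.

Suppose that the three agents form a directed cycle at every $H$-profile. Changing the reports of two of them preserves the arc between these two, and therefore the orientation of the cycle. Such changes connect all $H$-profiles, so the cycle is always the same, say $i\to j\to e\to i$. Let all three report the order $(y,z,x)$. By symmetry assume that $e$ receives $y$. Now let $e$ report $(z,y,x)$ instead. As $i\to j$, the bundle $C_i+y$ is in the menu of $i$, and she receives it. As $j\to e$, the bundle $C_j+z$ is in the menu of $j$, so $j$ receives $z$. Agent $e$ is left with $x$ although she could obtain $y$, a contradiction.

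So at some $H$-profile one of the three agents, say $i$, has arcs to the other two. We can move from this profile to $v$ by exchanging first choices between $i$ and another agent, and then changing reports without changing tops. By Claim~\ref{cl:anchor} both arcs survive. Thus the tournament at $v$ has no directed triangle, and it is transitive.

Rename its source as agent $1$. Change the other reports, one at a time, to reports that are $P$-polite and $1$-anchored. By Lemma~\ref{lem:pair} and Claim~\ref{cl:anchor}, agent $1$ remains the source.
\end{proof}

\subsection{Polite Profiles}\label{sec:polite}

From now on, agent $1$ is the agent given by Lemma~\ref{lem:order}. In this subsection and the next, a profile usually lists only the reports of the other agents, and ``the menu'' is that of agent $1$.

\begin{proposition}\label{prop:polite}
For every allocation $P$, the menu is full at every $P$-polite profile.
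\end{proposition}

We first examine a single step between adjacent reports.

\begin{lemma}\label{lem:step}
Let $v,v'$ be profiles with pairwise disjoint tops that differ only in the reports of $j$, which are adjacent with direction $d$. Let $M$ be partitioned into $\Omega$ and sets $C_a$ for $a\ne1$. Suppose that
\begin{itemize}
\item in both profiles, every $a\ne1$ has $C_a$ in her top and ranks $C_a\cup\Omega$ above all other goods;
\item either $|C_j|\ge2$, or $C_j\ne\emptyset$ and $d$ vanishes on $C_j$.
\end{itemize}
Let $S$ be a bundle that contains a set $B$ which is open at $v$. Suppose that for every $y\in S\cap C_j$ there is $x\in\Omega\setminus S$ such that $S-y+x$ is in the menu at $v'$. Then $S$ is in the menu at $v'$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:po}, for every tame report of agent $1$ the goods of $C_j$ go to $1$ or $j$, both at $v$ and at $v'$.

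We find a nonzero vector $\lambda$ that is supported on $C_j\setminus S$ and orthogonal to $d$. If $S\cap C_j=\emptyset$, it exists by the assumption on $C_j$. Otherwise take $y\in S\cap C_j$, and a tame report whose two best bundles are $S$ and $S-y+x$. Agent $1$ receives $S$ at $v$ and $S-y+x$ at $v'$. By (A1), $y$ is the only good of $C_j$ on which $d$ is nonzero. This applies to every $y\in S\cap C_j$, so $S\cap C_j=\{y\}$. Moreover $|C_j|\ge2$, and we take $\lambda=\one_z$ for some $z\in C_j-y$.

By (A1), the $\lambda$-value of the bundle of $j$ is the same at $v$ and $v'$. The same is then true for agent $1$. As $|\Omega|\ge q_1>|B|$, the vector $\lambda$ is non-constant on $M\setminus B$. Since $B$ is open at $v$, Lemma~\ref{lem:test} shows that it is open at $v'$. So $S$ is in the menu at $v'$ after all.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:polite}]
Let $\Fam_r(P)$ be the family of bundles $S$ with $|S\setminus P_1|\le r$. Call $P$ \emph{$r$-good} if the menu contains $\Fam_r(P)$ at every $P$-polite profile. Every allocation is $0$-good by Pareto optimality. We make two observations for $r\ge1$.

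\emph{(a) If $P$ is $(r-1)$-good, $|B\setminus P_1|\le r-1$, and $B$ is open at one $P$-polite profile, then $B$ is open at all of them.} Indeed, these profiles are connected by (A2). Apply Lemma~\ref{lem:step} at each step, with $\Omega=P_1$ and $C_a=P_a$, to every bundle $S\supset B$. The bundles $S-y+x$ lie in $\Fam_{r-1}(P)$.

\emph{(b) Let $P$ arise from $P'$ by exchanging $b\in P'_1$ with $c\in P'_e$. If $P'$ is $r$-good, then the menu contains $\Fam_r(P')$ at some $P$-polite profile.} Put $\Omega=P'_1+c$ and $C_a=P_a\cap P'_a$. Let $e$ rank $C_e$, then $\{b,c\}$, then $P'_1-b$, and then the rest. Let every other $a\ne1$ rank $C_a$, then $P'_1-b$, then $\{b,c\}$, and then the rest. For each agent, one order of $b,c$ is $P'$-polite and the other is $P$-polite. By (A3) we can take her two reports to be adjacent, with direction $\one_b-\one_c$.

Switch the agents one at a time. Suppose that some switch is the first to remove a member of $\Fam_r(P')$ from the menu, and let $S$ be a removed member with $|S\setminus P'_1|$ minimum. Choose $B\subset S$ of size $q_1-1$ with $|B\setminus P'_1|\le r-1$. It was open before the switch. By minimality, $S-y+x$ remains in the menu for all $y\in S\setminus\Omega$ and $x\in P'_1\setminus S$. This contradicts Lemma~\ref{lem:step}.

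\smallskip
By Lemma~\ref{lem:order} and (a), some allocation is $1$-good. Suppose that $P'$ is $1$-good, and let $P$ be as in (b). Then $P_1\cap P'_1$ is open at some $P$-polite profile. By Lemma~\ref{lem:pair} the menu at that profile contains all of $\Fam_1(P)$, so $P$ is $1$-good by (a). Exchanges involving agent $1$ connect all allocations, so all of them are $1$-good.

Now let $r\ge1$, suppose that all allocations are $r$-good, and let $|S\setminus P_1|=r+1$. Choose $B\subset S$ of size $q_1-1$ with $|B\setminus P_1|=r$. Obtain $P'$ from $P$ by exchanging a good of $B\setminus P_1$ with a good of $P_1\setminus B$. Every bundle that contains $B$ lies in $\Fam_r(P')$. By (b), $B$ is open at some $P$-polite profile, and by (a) it is open at all of them. Hence $P$ is $(r+1)$-good.
\end{proof}

\subsection{Arbitrary Profiles}\label{sec:all}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
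We use induction on $n$, the case $n=1$ being trivial. It suffices to show that the menu of agent $1$ is always full. Indeed, Lemma~\ref{lem:closed}(iii) and the induction hypothesis then apply to each of her reports.

Consider the profiles $v$ of the other agents such that $(t,v)\in V$ for one, and hence every, tame $t$. Call $v$ \emph{bad} if the menu at $v$ is not full, and suppose that a bad profile exists. We will make it extremal in several respects, and then find a vector $\lambda$ to which Lemma~\ref{lem:test} applies.

\medskip\noindent\textbf{Step 1: the root and the tops.}
Choose a bad profile and a root $E$ of it with $\omega=|E|$ as small as possible. The reports of $E$ stay fixed from now on. Among the bad profiles with these reports and root $E$, choose one that minimizes the largest good $w$ lying in nobody's top. Let $T_j$, for $j\ne1$, be the tops at this profile. We call an agent \emph{initially tame} if she is tame at this profile.

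Call a set $\Act\subseteq N\setminus(E\cup\{1\})$ \emph{releasable} if one can choose goods $x_j\in T_j$, for $j\in\Act$, so that every good larger than $w$ lies in one of the \emph{kept sets}
\[
K_j=T_j-x_j\quad(j\in\Act),\qquad K_j=T_j\quad(j\notin\Act,\ j\ne1).
\]
The empty set is releasable. Take a maximal releasable set of initially tame agents, extend it to a maximal releasable set $\Act$, and fix the goods $x_j$. The agents of $\Act$ are \emph{active}, and those outside $\Act\cup E\cup\{1\}$ are \emph{passive}. Let $\Pi$ be the union of the passive tops.

We define the \emph{tight} agents recursively. Every passive agent is tight, and an active agent $j$ is tight if $x_j$ lies in the kept set of a tight agent.

\begin{claim}\label{cl:kept}
\textup{(a)} Every good of $\Pi$ is larger than $w$. \textup{(b)} The top of an initially tame passive agent is disjoint from the tops of all agents who are not initially tame. \textup{(c)} The kept set of a tight agent is disjoint from all other kept sets.
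\end{claim}

\begin{proof}
If (a) failed, a passive agent could release a good smaller than $w$ and join $\Act$. If (b) failed, she could release the common good and join the maximal releasable set of initially tame agents.

Suppose that (c) fails. Take a shortest sequence $j_0,\dots,j_r$ such that $j_0$ is passive, $x_{j_s}\in K_{j_{s-1}}$ for $1\le s\le r$, and some $g\in K_{j_r}$ is also kept by another agent. By minimality, that agent is not in the sequence. Let $j_r$ release $g$, and let each $j_{s-1}$ release $x_{j_s}$, in place of what they released before. Every good that was kept is still kept, so $\Act\cup\{j_0\}$ is releasable, a contradiction.
\end{proof}

For an active agent $j$ who is initially tame, the \emph{allowed} reports are the tame reports with top $T_j$. For every other active or passive agent $j$, they are all plain reports with top $T_j$. In both cases they are connected under adjacency, and we measure distances in this graph.

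Every profile of allowed reports has root $E$. To see this, keep the original list, omit the agents who have become tame, and append the passive agents who have ceased to be tame. This is a valid list by Claim~\ref{cl:kept}(b) and (c). The set $E$ remains a root if some allowed reports are replaced by arbitrary tame ones. By Lemma~\ref{lem:closed}(i), all these profiles lie in $V$ when combined with a tame report of agent $1$.

\medskip\noindent\textbf{Step 2: the active agents.}
For each active $j$, fix adjacent tame reports $u_j,u_j^+$ that rank $K_j$ first and then $x_j,w$ in the two possible orders. Their tops are $T_j$ and $K_j+w$, respectively.

Among the bad profiles of allowed reports, choose one that minimizes the total distance of the active agents from the reports $u_j$. Fix its reports $v_j$ for $j\in\Act$. If $v_j\ne u_j$, let $v'_j$ be an adjacent allowed report that is closer to $u_j$. If $v_j=u_j$, let $v'_j=u_j^+$, and call $j$ \emph{leaving}. In both cases let $d_j$ be the direction of the pair $v_j,v'_j$. We have the following property.

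\begin{quote}
$(*)$ If a nonempty set of active agents switch from $v_j$ to $v'_j$, then the profile is not bad, whichever allowed reports the passive agents use.
\end{quote}

Indeed, if a leaving agent switches, then $w$ and all larger goods lie in tops, and we use the minimality of $w$. Otherwise the total distance decreases.

\medskip\noindent\textbf{Step 3: a large set of goods.}
Let $Y$ consist of the goods outside $\Pi$ that lie in the top of an agent of $E$, or in $T(v_j)\cap T(v'_j)$ for an active $j$. By Claim~\ref{cl:kept}(c), $Y$ contains the kept sets of all agents in $\Act\cup E$. Hence every good larger than $w$ lies in $Y\cup\Pi$.

For $Z\subseteq M\setminus\Pi$, let $c(Z)$ be the number of active agents $j$ such that $d_j$ is not identically zero on $Z\cup\Pi$. If $\Act\cup E=\emptyset$, put $Z=\emptyset$. Otherwise start with $Z=Y$, and add the goods outside $Y\cup\Pi$ one by one, in increasing order, as long as $|Z|\le c(Z)$. We end with
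\begin{equation}\label{eq:dim}
|Z|>c(Z).
\end{equation}
In all cases some good remains outside $Z\cup\Pi$, because $|M\setminus\Pi|=q_1+\sum_{j\in\Act\cup E}q_j$ exceeds both $|Y|$ and $|\Act|+1$. The next claim, together with its use in Step 4, is where quotas of three are needed.

\begin{claim}\label{cl:crowd}
If $Z\ne Y$, there is a set $L$ of active agents with $|Z|\le2|L|$ such that, for every $j\in L$, each of $v_j$ and $v'_j$ is tame and promotes at most one good outside $Z$.
\end{claim}

\begin{proof}
Let $Z'$ be $Z$ without the last good added, so that $|Y|\le|Z'|\le c(Z')$. Split the agents counted by $c(Z')$ into three sets. The set $I_1$ contains the tight agents. The set $I_2$ contains the non-tight agents for whom $v_j$ or $v'_j$ is not tame. The set $L$ contains the rest. By Claim~\ref{cl:kept}(c) and the definition of tightness, the top $T_j$ of a non-tight active agent avoids the kept sets of all tight agents. In particular it avoids $\Pi$.

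Let $j\in L$. If $j$ is not leaving, then $T_j\subseteq Y$, and each of her two reports promotes at most one further good. If $j$ is leaving, both reports promote $K_j+x_j+w$. Here $K_j\subseteq Y$, and $d_j$ is supported on $x_j$ and $w$, neither of which is in $\Pi$. Since $j$ is counted by $c(Z')$, one of them is in $Z'$. So $L$ has the required form.

It remains to bound $|Z|$. The kept sets of $I_1$ are disjoint and give at least $2|I_1|$ goods of $Y$. As $Y\ne\emptyset$ and $|Y|\le c(Z')$, the set $I_2\cup L$ is nonempty. The agents of $I_2$ are neither initially tame nor leaving. Their tops therefore lie in $Y$, and they appear in the original list for the root $E$. In the order of that list, the first of them gives at least three further goods of $Y$, and each later one gives at least two. If $I_2$ is empty, the kept set of an agent of $L$ gives a further good. With $h=|I_1|+|I_2|$ we obtain
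\[
2h+1\le|Y|\le|Z'|\le h+|L|.
\]
Hence $h<|L|$, and $|Z|=|Z'|+1\le2|L|$.
\end{proof}

\medskip\noindent\textbf{Step 4: the passive agents.}
For each passive $p$, fix a plain report $u_p$ that ranks $T_p$ first, then $M\setminus(Z\cup\Pi)$, and then
\[
Z_p=Z\cup(\Pi\setminus T_p).
\]

\begin{claim}\label{cl:protect}
Consider any profile in which each active $j$ reports $v_j$ or $v'_j$, the passive agents use allowed reports, and $p$ reports $u_p$. For every report of agent $1$ and every Pareto optimal allocation, $p$ holds no good of $Z_p$.
\end{claim}

\begin{proof}
Otherwise take $D\subseteq Z_p$ from Lemma~\ref{lem:po}. Every good of $Y\cup(\Pi\setminus T_p)$ lies in the top of an agent other than $p$. By part (ii) of that lemma, $D$ contains a good $g\in Z\setminus Y$. In particular $Z\ne Y$, and we have the set $L$ of Claim~\ref{cl:crowd}.

Since $g\notin Y\cup\Pi$, we have $g\le w$. By Claim~\ref{cl:kept}(a) and the construction of $Z$, all goods smaller than $g$ lie in $Z$. So each agent of $L$ ranks at most one good outside $Z$ above $g$. By Lemma~\ref{lem:po}(i), each $j\in L$ holds at least $q_j-1\ge2$ goods of $Z\cup D$.

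Let $G$ be the set of passive agents whose tops meet $D$. Then $p\notin G$, and $D$ is contained in $U=Z\cup\bigcup_{a\in G}T_a$. By Lemma~\ref{lem:po}(i), the agents of $G$ hold only goods of $U$. Altogether the agents of $L$, the agents of $G$, and $p$ hold at least
\[
2|L|+\sum_{a\in G}q_a+1>|U|
\]
goods of $U$, which is impossible.
\end{proof}

Keep the active reports $v_j$. Choose allowed reports for the passive agents so that the profile is bad and their total distance from the reports $u_p$ is minimum. Call the resulting profile $v$. Let $F_0$ be the set of passive agents with $v_p\ne u_p$. For $p\in F_0$, let $v'_p$ be an adjacent allowed report closer to $u_p$, with direction $d_p$.

Put $F=\Act\cup F_0$. For $J\subseteq F$, let $v^J$ arise from $v$ by switching every $j\in J$ to $v'_j$. By $(*)$ and the choice of the passive reports,
\begin{equation}\label{eq:corner}
v^J\text{ is bad only for }J=\emptyset.
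\end{equation}

If $\Act$, $E$ and $F_0$ were all empty, then $v$ would be polite, contrary to Proposition~\ref{prop:polite}. So, using \eqref{eq:dim} when $\Act\cup E\neq\emptyset$, the set $Z\cup\bigcup_{p\in F_0}T_p$ has more than $c(Z)+|F_0|$ goods. There is therefore a nonzero vector $\lambda$ that is supported on this set and orthogonal to $d_j$ for all $j\in F$. It vanishes outside $Z\cup\Pi$, so it is not constant.

\medskip\noindent\textbf{Step 5: the agents in the root.}
Fix a tame report $t$ of agent $1$. We construct a sequential dictatorship $\sigma$ in which agent $1$ first takes $T(t)$ and
\begin{equation}\label{eq:root}
f_e(t,v^J)=\sigma_e(t,v^J)\qquad\text{for all }e\in E\text{ and }J\subseteq F.
\end{equation}
If $E=\emptyset$, any sequential dictatorship that starts with agent $1$ will do.

Otherwise let $V^-$ be the set of profiles of $V$ with a root of size less than $\omega$. It is closed by Lemma~\ref{lem:closed}(ii). By the minimality of $\omega$, agent $1$ receives $T(t)$ whenever she reports $t$ in $V^-$. By Lemma~\ref{lem:closed}(iii) and the induction hypothesis, $f$ agrees on those profiles with a sequential dictatorship $\sigma$ that starts with agent $1$. Like every sequential dictatorship, $\sigma$ is defined, truthful and Pareto optimal on all profiles.

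Fix $e\in E$ and $J\subseteq F$. If $e$ switches to a tame report at $(t,v^J)$, the new profile has root $E\setminus\{e\}$, so $f$ and $\sigma$ agree there. Every bundle in a menu is obtained by a tame report that has it as its top. Hence $e$ has the same menu under $f$ and under $\sigma$, which proves \eqref{eq:root}.

\medskip\noindent\textbf{Step 6: the alternating sum.}
For every agent $i$ put
\[
\Delta_i=\sum_{J\subseteq F}(-1)^{|J|}\Big(\lambda\big(f_i(t,v^J)\big)-\lambda\big(\sigma_i(t,v^J)\big)\Big).
\]
Both mechanisms allocate all goods, so $\sum_i\Delta_i=0$. We check that $\Delta_i=0$ for every $i\ne1$.
\begin{itemize}
\item For $i\in F$, the terms for $J$ and $J\cup\{i\}$, with $i\notin J$, cancel by (A1), since $\lambda$ is orthogonal to $d_i$.
\item For $i\in E$, every term vanishes by \eqref{eq:root}.
\item For a passive $i\notin F_0$, every term vanishes by Claim~\ref{cl:protect}, since $\lambda$ is supported on $Z_i$.
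\end{itemize}
Hence $\Delta_1=0$. By \eqref{eq:corner}, all terms of $\Delta_1$ with $J\ne\emptyset$ vanish. Therefore
\[
\lambda\big(f_1(t,v)\big)=\lambda\big(T(t)\big).
\]
The vector $\lambda$ was chosen before $t$, so this holds for every tame $t$.

Let $S$ be any bundle for agent $1$. Since $\lambda$ is not constant, there is $y\in S$ such that $\lambda$ is not constant on $(M\setminus S)+y$. By Lemma~\ref{lem:test} the set $S-y$ is open, so $S$ is in the menu at $v$. Thus $v$ is not bad, which is the desired contradiction.
\end{proof}

\section{Envy-freeness up to Any Good}\label{sec:efx}

We obtain a counterpart of the characterization of \citet{CC} that needs neither non-bossiness nor neutrality. Unlike theirs, it concerns additive valuations and takes the quotas to be fixed. When $n$ divides $m$, the latter is no restriction, because EFX forces bundles of equal size under leveled valuations.

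\begin{corollary}
Consider a mechanism for strict additive leveled valuations with fixed quotas of at least three, and let $k=\lfloor m/n\rfloor$. It is truthful, Pareto optimal and EFX if and only if every quota is $k$ or $k+1$, and it is a sequential dictatorship that always calls the agents with quota $k$ first.
\end{corollary}

\begin{proof}
A mechanism with the three properties is a sequential dictatorship by Theorem~\ref{thm:main}. By EFX, its quotas differ by at most one. Suppose that at some profile an agent $j$ with quota $k+1$ is called before an agent $i$ with quota $k$. Change the report of $i$ so that her top lies inside the bundle of $j$. This bundle does not change, so EFX is violated.

The converse is the argument of \citet{CC}. A violation of EFX would require an agent with $k$ goods to prefer some $k$ goods of an agent with $k+1$. Those goods were available when she was called.
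\end{proof}

\section{Maximin Share Guarantee}\label{sec:mms}

For approximation guarantees we need less than the full characterization. As a result, we can also cover quotas of two and valuations that are not additive. Throughout this section $n\ge2$.

\begin{theorem}\label{thm:last}
Let $\mathcal{V}$ be a class of leveled valuations that contains the strict additive leveled ones. Let $f$ be a truthful and Pareto optimal mechanism on $\mathcal{V}$ with fixed quotas of at least two. Then, for some agent and some reports of the others, her menu consists of a single bundle.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:order} to the restriction of $f$ to strict additive leveled valuations. Let $P$ be the tops of the separated profile, and let $i$ be the sink of the transitive tournament. Suppose that some report in $\mathcal{V}$ gives $i$ a good $y\notin P_i$. Let her instead use an additive report in which $y$ is dominant and the goods of $P_i$ come next. By truthfulness she receives $y$. By Lemma~\ref{lem:po} she receives nothing outside $P_i+y$. So her menu contains $P_i-x+y$ for some $x\in P_i$, which is impossible for a sink.
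\end{proof}

\begin{corollary}\label{cor:mms}
Let $m=kn$ with $k\ge2$. Let $\mathcal{V}$ be as in Theorem~\ref{thm:last} and closed under renaming the goods. No truthful and Pareto optimal mechanism on $\mathcal{V}$, with or without fixed quotas, has a better MMS guarantee than serial dictatorship with quota $k$. For strict additive leveled valuations and $n\ge k$, the optimal guarantee is $\frac{k}{k+1}$.
\end{corollary}

\begin{proof}
Let $\rho$ be the infimum of $v(S)/\mu(v)$ over $v\in\mathcal{V}$ and $|S|=k$. Serial dictatorship gives every agent $k$ goods, so it is $\rho$-MMS.

Suppose that a truthful mechanism gives some agent fewer than $k$ goods at some profile. By truthfulness it does so for each of her reports, so its guarantee is at most $\rho$. Otherwise all quotas equal $k$. By Theorem~\ref{thm:last}, some agent can then be forced to take one bundle whatever her valuation is. Since $\mathcal{V}$ is closed under renaming, the guarantee is again at most $\rho$.

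For additive leveled valuations, $\rho\ge\frac{k}{k+1}$, as observed by \citet{AKM}. Indeed, let $g$ be a least valuable good of $S$, and let $X$ be the part of a maximin partition that contains $g$. Then $|X|=k$, and $\mu(v)\le v(X-g)+v(g)\le(1+\frac1k)v(S)$.

For the upper bound, give $k$ goods the value $1-\frac1k+\varepsilon$ and all other goods the value $1$. This valuation is leveled and can be perturbed to a strict one. If $n\ge k$, the $k$ cheaper goods can be placed in different parts, so $\mu\ge k-\frac1k$. Their total value is $k-1+k\varepsilon$, and $(k-1)/(k-\frac1k)=\frac{k}{k+1}$.
\end{proof}

Pareto optimality cannot be dropped from Corollary~\ref{cor:mms}. For $k=2$ the bound there is $2/3$, and the next mechanism exceeds it. It is a booster draft in the sense of \citet{Caspari}. For two agents it belongs to the picking-exchange mechanisms of \citet{ABCM}, which \citet{CC} suggested as candidates.

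\begin{proposition}
For $m=2n$ and additive leveled valuations, there is a truthful mechanism that is EFX and $3/4$-MMS.
\end{proposition}

\begin{proof}
Split the goods into two fixed sets of size $n$. Each agent picks one good from the first set, in the order $1,\dots,n$, and one from the second set, in the order $n,\dots,1$. The two picks do not interact, so the mechanism is truthful. All bundles have the same size, so it is EFX.

Let $a_1\ge\dots\ge a_{2n}$ be the values of the goods for agent $i$. She passes over $n-i$ goods in the first set and $i-1$ in the second. Her better good is worth at least as much as these $n-1$ goods and as her other good. So she receives at least $a_n+a_{2n}$.

A maximin partition consists of pairs. One pair avoids her $n-1$ best goods, so $\mu\le2a_n$. One pair contains her worst good, and $a_1<a_n+a_{2n}$ because the valuation is leveled. So $\mu\le a_1+a_{2n}\le a_n+2a_{2n}$. Therefore
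\[
a_n+a_{2n}=\tfrac14(2a_n)+\tfrac12(a_n+2a_{2n})\ge\tfrac34\mu.\qedhere
\]
\end{proof}

\section{Conclusion and Discussion}

Under strict additive or responsive preferences and fixed quotas of at least three, bossiness gives a truthful and Pareto optimal mechanism only one freedom: the reports of agents who have already picked may decide who picks next. Under leveled valuations with $m=kn$ and $k\ge2$, any truthful improvement on the MMS guarantee of serial dictatorship has to give up Pareto optimality.

Several cases are left open. For quotas of two, Proposition~\ref{prop:polite} still gives a dictator at polite profiles, but the count in Claim~\ref{cl:crowd} fails. We have also not characterized mechanisms on preferences that are not responsive, or mechanisms whose bundle sizes vary with the reports. Finally, we do not know the best truthful MMS guarantee for additive leveled valuations when Pareto optimality is not required.

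\begin{thebibliography}{99}

\bibitem[Afshinmehr et al.(2024)]{AKM} M. Afshinmehr, M. Kazemi, and K. Mehlhorn. MMS approximations under additive leveled valuations. arXiv:2410.02274, 2024.

\bibitem[Amanatidis et al.(2017)]{ABCM} G. Amanatidis, G. Birmpas, G. Christodoulou, and E. Markakis. Truthful allocation mechanisms without payments: Characterization and implications on fairness. In \emph{ACM EC}, 2017.

\bibitem[Babaioff and Manaker Morag(2024)]{BM} M. Babaioff and N. Manaker Morag. On truthful mechanisms without Pareto-efficiency: Characterizations and fairness. arXiv:2411.11131, 2024.

\bibitem[Budish(2011)]{Budish} E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119, 2011.

\bibitem[Caspari(2020)]{Caspari} G. Caspari. Booster draft mechanism for multi-object assignment. Working paper, 2020.

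\bibitem[Christodoulou and Christoforidis(2024)]{CC} G. Christodoulou and V. Christoforidis. Fair and truthful allocations under leveled valuations. arXiv preprint, 2024.

\bibitem[Ehlers and Klaus(2003)]{EK} L. Ehlers and B. Klaus. Coalitional strategy-proof and resource-monotonic solutions for multiple assignment problems. \emph{Social Choice and Welfare}, 21, 2003.

\bibitem[Hatfield(2009)]{Hatfield} J. W. Hatfield. Strategy-proof, efficient, and nonbossy quota allocations. \emph{Social Choice and Welfare}, 33, 2009.

\bibitem[Hosseini and Larson(2015)]{HL} H. Hosseini and K. Larson. Strategyproof quota mechanisms for multiple assignment problems. arXiv:1507.07064, 2015.

\bibitem[Klaus and Miyagawa(2001)]{KM} B. Klaus and E. Miyagawa. Strategy-proofness, solidarity, and consistency for multiple assignment problems. \emph{International Journal of Game Theory}, 30, 2001.

\bibitem[Momi(2017)]{Momi} T. Momi. Efficient and strategy-proof allocation mechanisms in economies with many goods. \emph{Theoretical Economics}, 12, 2017.

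\bibitem[Monte and Tumennasan(2015)]{MT} D. Monte and N. Tumennasan. Centralized allocation in multiple markets. \emph{Journal of Mathematical Economics}, 61, 2015.

\bibitem[P\'apai(2000)]{Papai00} S. P\'apai. Strategyproof multiple assignment using quotas. \emph{Review of Economic Design}, 5, 2000.

\bibitem[P\'apai(2001)]{Papai01} S. P\'apai. Strategyproof and nonbossy multiple assignments. \emph{Journal of Public Economic Theory}, 3, 2001.

\bibitem[Root and Ahn(2020)]{RootAhn} J. Root and D. S. Ahn. Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776, 2020.

\bibitem[Roth(1982)]{Roth} A. E. Roth. Incentive compatibility in a market with indivisible goods. \emph{Economics Letters}, 9, 1982.

\bibitem[Satterthwaite and Sonnenschein(1981)]{SS} M. A. Satterthwaite and H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. \emph{Review of Economic Studies}, 48, 1981.

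\bibitem[Serizawa and Weymark(2003)]{SW} S. Serizawa and J. A. Weymark. Efficient strategy-proof exchange and minimum consumption guarantees. \emph{Journal of Economic Theory}, 109, 2003.

\bibitem[Shapley and Scarf(1974)]{ShapleyScarf} L. Shapley and H. Scarf. On cores and indivisibility. \emph{Journal of Mathematical Economics}, 1, 1974.

\bibitem[Thomson(2016)]{Thomson} W. Thomson. Non-bossiness. \emph{Social Choice and Welfare}, 47, 2016.

\bibitem[Walker(1980)]{Walker} M. Walker. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. \emph{Econometrica}, 48, 1980.

\end{thebibliography}

\end{document}
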